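\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Nearly Second-Order Schemes for Degenerate Bellman Equations Under Consistency Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic control, value functions have kinks even when the data are smooth. When the diffusion is controlled and may degenerate, the known error bounds for numerical schemes do not exceed first order in the mesh size $h$. We show that every order below two is attainable for $C^{1,1}$ data, with no regularity assumption on the solution. Take any fixed finite-difference stencil with order of consistency $k$, relax the discrete Bellman equation to an inequality, and choose the feasible grid function of least norm. A local average of this function has $L^1$-error $O(h^{2k/(k+4)})$. No method that reads the data on the grid can improve on $h^2$. The result holds on the torus, for every finite horizon and for stationary problems with a large discount rate. The stencil need not be monotone or stable. The argument transfers a Lagrangian idea from offline reinforcement learning, and its main new ingredient is a smooth supersolution that is accurate to second order on average.
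\end{abstract}

\section{Introduction}

In continuous-time stochastic control, the value function is the viscosity solution of a Hamilton--Jacobi--Bellman equation and usually has to be computed on a grid. The number of unknowns is $h^{-d}$, so the order of convergence in $h$ largely decides which problems can be solved.

Error bounds normally need three properties of a scheme: (a) consistency, (b) stability, and (c) monotonicity \citep{BS91}. Property (a) is easy to arrange to any order. Property (c) is restrictive. It limits the order of consistency and forces wide stencils for general diffusions \citep{MW53}. Nonmonotone schemes can have high formal order, but formal order says little near a kink. This leaves open whether \emph{any} scheme converges with order greater than one for general degenerate Bellman equations, however smooth their coefficients. See \citet{BPR18} for a discussion of the obstacle, and Table~\ref{tab:summary} for representative rates.

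\begin{table}[!t]
\centering
\caption{Proven orders of convergence in $h$. The rows differ in their norms and domains. Our order is for any stencil of consistency order $k$, on the torus, with a finite horizon or a large discount rate.}
\label{tab:summary}
\small
\begin{tabular}{llcc}
\toprule
 & Equation & Order & Norm\\ \midrule
\citet{BJ07} & Degenerate & $1/5$ & $L^\infty$\\
\citet{K05,DK07} & Degenerate, lattice-aligned diffusion & $1/2$ & $L^\infty$\\
\citet{K14} & Uniformly elliptic, $C^{1,1}$ data & $2/3$ & $L^\infty$\\
\citet{DK05} & Constant coefficients, weakly nondegenerate & $1$ & $L^\infty$\\
\citet{LT01} & No diffusion & $1$ & $L^1$\\
MNS (this paper) & Degenerate, $C^{1,1}$ data & $2k/(k+4)$ & $L^1$\\
\bottomrule
\end{tabular}
\end{table}

We answer this question with an idea of \citet{UKLS23}. To estimate $Q$-functions from offline data, they relax the Bellman equation to a convex inequality and minimize a squared norm. Their $L^2$-bound needs only that two objects be representable: the solution and one nonnegative Lagrange multiplier. It does not need the approximating class to be closed under the Bellman operator. We observe that stability and monotonicity play the same role for a scheme as this closedness condition does for an estimator, and that they can be removed in the same way. For our minimum-norm scheme (MNS), it suffices that the grid resolve a nearly optimal supersolution and nearly optimal multipliers.

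The hard part is the supersolution. The standard construction, shaking the coefficients and then mollifying \citep{K00}, pays an error of order $\delta$ for smoothness at scale $\delta$. It therefore cannot pass first order. We let the shape of the mollifier vary from point to point, and choose it by a convex minimization. This gives an exact classical supersolution that is smooth at nearly the scale $\delta$ and has $L^1$-error $O(\delta^2)$.

The paper makes the following contributions.
\begin{enumerate}
\item We construct smooth supersolutions of second-order accuracy for degenerate Bellman equations with variable, controlled diffusion (Theorem~\ref{thm:reg}).
\item We prove that MNS has $L^1$-error $O(h^{2k/(k+4)})$ for every stencil of order $k$ (Theorems~\ref{thm:main} and~\ref{thm:horizon}). The exponent is $2/3$ for $k=2$ and $6/5$ for $k=6$. It tends to $2$, which cannot be exceeded (Proposition~\ref{prop:lower}). A variant has the same order at almost every point (Corollary~\ref{cor:point}).
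\end{enumerate}

\subsection{Related Works}

We describe the closest lines of work here and the origins of our techniques in Appendix~\ref{app:related}.

\paragraph{Monotone schemes.}
The rates for second-order equations in Table~\ref{tab:summary} concern monotone schemes. General degenerate diffusions are usually treated with wide semi-Lagrangian stencils \citep{DJ13}. The result closest to ours in its assumptions on the data is that of \citet{K14}, who also takes them in $C^{1,1}$ but requires uniform ellipticity.

\paragraph{Nonmonotone and high-order schemes.}
Filtered schemes stay close to a monotone scheme, and their high-order behavior is established for smooth solutions \citep{FO13,BPR18}. High-order Galerkin methods are available for uniformly elliptic equations under the Cordes condition \citep{SS14,BCDN26}. \citet{FL21} study a narrow-stencil method for uniformly elliptic equations, and \citet{BC26} study convergence of nonmonotone schemes through local comparison. We know of no published bound above first order for the general degenerate equation.

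\paragraph{Lagrangian methods in offline RL.}
Strongly convex Lagrangians give $L^2$-guarantees under linear constraints in \citet{ZHHJL22} and \citet{HJ22}. The extension to the nonlinear Bellman constraint, which we use, is due to \citet{UKLS23}. These papers concern statistical error in discrete time.

\section{Preliminaries}

Let $\T^d=\R^d/\Z^d$, let $\Acal$ be a compact metric space of actions, and let $W$ be a $d'$-dimensional Brownian motion. A control $\alpha$ is an $\Acal$-valued process that is predictable for the filtration of $W$. The state, payoff and value function are
\begin{gather*}
dX_t=b^{\alpha_t}(X_t)\,dt+\sigma^{\alpha_t}(X_t)\,dW_t,\qquad X_0=x,\\
J(x,\alpha)=\E\int_0^\infty e^{-\lambda t}r^{\alpha_t}(X_t)\,dt,\qquad u(x)=\sup_\alpha J(x,\alpha),
\end{gather*}
where $\lambda>0$ is the discount rate. Write
\[
A^a=\lambda-b^a\cdot D-\tfrac12\tr\big(\sigma^a(\sigma^a)^\top D^2\big)=\sum_{|\beta|\le2}c^a_\beta(x)\,\partial^\beta .
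\]

\begin{assum}[Regularity of the data]\label{as:data}
The functions $\sigma,b,r$ are continuous on $\T^d\times\Acal$. For every $a$, we have $\|\sigma^a\|_{C^{1,1}}+\|b^a\|_{C^{1,1}}\le K$, $\|r^a\|_{C^{1,1}}\le R$, and $\lambda\le r^a\le\lambda B$.
\end{assum}

The last condition is a normalization, since adding $\lambda c$ to $r$ adds $c$ to $u$. It gives $1\le u\le B$. No lower bound on $\sigma\sigma^\top$ is imposed. Under Assumption~\ref{as:data}, $u$ is the unique viscosity solution of
\begin{equation}\label{eq:hjb}
\min_{a\in\Acal}\{A^au-r^a\}=0\quad\text{on }\T^d
\end{equation}
\citep{FS06}. Our proofs use only the definition of $u$ as a value function.

Let $1/h$ be a positive integer and let $G_h=h\Z^d/\Z^d$. Fix a finite set $Z\subset\Z^d$ and real weights $w_{\beta,z}$, both independent of $h$, and put
\[
D_h^\beta v(x)=h^{-|\beta|}\sum_{z\in Z}w_{\beta,z}\,v(x+hz),\qquad|\beta|\le2.
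\]

\begin{assum}[Consistency of order $k\ge1$]\label{as:cons}
For every $|\beta|\le2$ and every polynomial $P$ of degree less than $|\beta|+k$, we have $\sum_zw_{\beta,z}P(z)=\partial^\beta P(0)$.
\end{assum}

For even $k$, tensor products of central differences on $k+1$ points satisfy this assumption.

\textbf{Notation.}
We set $\langle f,g\rangle_h=h^d\sum_{x\in G_h}f(x)g(x)$, $\|f\|_{2,h}^2=\langle f,f\rangle_h$ and $\|f\|_{1,h}=\langle|f|,1\rangle_h$. Matrices carry the Frobenius norm. Functions on $\T^d$ are identified with periodic functions on $\R^d$. We use two probability densities: an even $\zeta\in C_c^\infty$ supported in the unit ball, and $\rho(\xi)\propto(1+|\xi|^2)^{-(d+5)/2}$, which has a finite fourth moment. We write $\zeta_\delta=\delta^{-d}\zeta(\cdot/\delta)$, and likewise $\rho_\delta$. Except in Theorem~\ref{thm:reg}, where $\delta$ is arbitrary,
\begin{equation}\label{eq:delta}
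\delta=h^{k/(k+4)},\qquad\text{so that}\qquad h\le\delta,\quad h^k\delta^{-k-2}=\delta^2,\quad(h/\delta)^k=\delta^4 .
\end{equation}
The local average of a grid function is $Sv(x)=h^d\sum_{y\in h\Z^d}\zeta_\delta(x-y)v(y)$.

Constants $C$ may depend on $K,R,B,\lambda$, the dimensions, $k$, the stencil and $\zeta$. They never depend on $h$, $\delta$, a point or a control. Growth rates $\Lambda$ and thresholds $\lambda_*$ depend only on $K$, the dimensions, $k$ and $\zeta$. In particular, \emph{$\lambda_*$ does not depend on the reward.}

\section{Algorithms}

We first give the scheme for the stationary equation, and then reduce finite-horizon problems to it.

\subsection{Minimum-Norm Scheme}

The value function is the least supersolution of \eqref{eq:hjb}. Since it is positive, it is also the supersolution of least $L^2$-norm. We discretize this characterization. Let $\tilde c^a_\beta$ be the coefficients of $A^a$ after replacing $\sigma^a,b^a$ by $S\sigma^a,Sb^a$, and define
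\begin{gather*}
A_h^a=\sum_{|\beta|\le2}\tilde c^a_\beta\,D_h^\beta,\\
\Kcal_h=\big\{v:G_h\to[0,2B]\ :\ A_h^av\ge r^a\text{ on }G_h\text{ for all }a\in\Acal\big\}.
\end{gather*}
The set $\Kcal_h$ is compact and convex, and it contains the constant $B$. Hence Algorithm~\ref{alg:mns} has a unique output for every stencil and every $h$.

\begin{algorithm}[!t]
\caption{MNS (Minimum-Norm Scheme)}\label{alg:mns}
\begin{algorithmic}[1]
\STATE {\bf Require}: A stencil of order $k$, and the values of $\sigma,b,r$ on $G_h\times\Acal$.
\STATE Average $\sigma$ and $b$, and form the operators $A_h^a$.
\STATE Solve $u_h=\argmin_{v\in\Kcal_h}\frac12\|v\|_{2,h}^2$.
\STATE Return $\hat u_h=Su_h$.
\end{algorithmic}
\end{algorithm}

A \emph{multiplier} $l$ assigns to each $x\in G_h$ a finite nonnegative measure $l(x,da)$ on $\Acal$. We write $\langle l,f\rangle=h^d\sum_x\int f^a(x)\,l(x,da)$. The Lagrangian of the program is
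\[
\tfrac12\|v\|_{2,h}^2+\langle l,\,r-A_hv\rangle .
\]
This is the objective of \citet{UKLS23}, with a difference operator in place of sampled transitions.

\begin{remark}[Computation]
For finite $\Acal$, MNS is a strongly convex quadratic program with $h^{-d}$ unknowns and $(|\Acal|+2)h^{-d}$ constraints. Each constraint involves at most $|Z|$ unknowns. Our results concern discretization error, and we do not analyze the cost of solving this program.
\end{remark}

\subsection{Minimum-Norm Scheme with a Finite Horizon}\label{sec:fh}

Now let $\sigma,b$ and a running reward $f$ depend on $(t,x,a)\in[0,T]\times\T^d\times\Acal$. Given a terminal reward $g$, consider
\[
V(t,x)=\sup_\alpha\E\Big[\int_t^Tf^{\alpha_{t'}}(t',X_{t'})\,dt'+g(X_T)\ \Big|\ X_t=x\Big].
\]
We add a periodic clock variable $s\in[0,1)$. Fix smooth, nonnegative, periodic functions $\theta,\chi,\omega$ such that
\begin{itemize}
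\item $\theta$ is positive exactly on $(0,\frac14)$, and $\int_0^1\theta^2=T$;
\item $\chi$ is supported in $[\frac14,\frac12]$, and $\int_0^1\chi=1$;
\item $\omega=1$ on $[0,\frac12]$, and $\omega(\frac34)=0$.
\end{itemize}
Put $\tau(s)=\int_0^s\theta^2$. On $\T^{d+1}$, take the dynamics and reward
\begin{equation}\label{eq:clock}
\begin{gathered}
ds=\omega(s)\,dt,\qquad dX=\theta(s)^2b^a(\tau(s),X)\,dt+\theta(s)\sigma^a(\tau(s),X)\,dW,\\
r^a(s,x)=e^{\lambda s}\{\theta(s)^2f^a(\tau(s),x)+\chi(s)g(x)\}+\lambda c,
\end{gathered}
\end{equation}
where $c$ is large enough that $r\ge\lambda$. The factor $e^{\lambda s}$ cancels the discount. The dynamics do not involve $\lambda$, so Algorithm~\ref{alg:fh} may choose it as large as the analysis requires.

\begin{algorithm}[!t]
\caption{FH-MNS (Finite-Horizon Minimum-Norm Scheme)}\label{alg:fh}
\begin{algorithmic}[1]
\STATE {\bf Require}: A stencil of order $k$ in dimension $d+1$, and the data $\sigma,b,f,g$.
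\STATE Fix $\lambda\ge\lambda_*$, the threshold of Theorem~\ref{thm:main} for the dynamics \eqref{eq:clock}.
\STATE Run MNS on \eqref{eq:clock} to obtain $\hat u_h$.
\STATE Return $\hat V_h(\tau(s),x)=e^{-\lambda s}\{\hat u_h(s,x)-c\}$ for $s\in[0,\frac14]$.
\end{algorithmic}
\end{algorithm}

\section{$L^2$-convergence Rate for the Minimum-Norm Solution}\label{sec:l2}

In offline RL, realizability of the primal and dual solutions is assumed. Here we prove approximate versions of both properties, each with error $O(\delta^2)$. We then combine them into an $L^2$-bound, which Section~\ref{sec:main} sharpens in $L^1$.

\subsection{Realizability of the Supersolution}

The first result concerns only the differential equation.

\begin{theorem}[Second-order smooth supersolutions]\label{thm:reg}
Fix an integer $m\ge2$ and $\eta>0$. There is $\lambda_1=\lambda_1(K,d,d',m,\eta)$ with the following property. If Assumption~\ref{as:data} holds and $\lambda\ge\lambda_1$, then for every $\delta\in(0,1]$ there is $\bar u\in C^\infty(\T^d)$ such that
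\begin{enumerate}
\item[(i)] $A^a\bar u\ge r^a$ on $\T^d$ for every $a\in\Acal$;
\item[(ii)] $u\le\bar u\le\rho_\delta*u+C\delta^2$, and hence $\|\bar u-u\|_{L^1}\le C\delta^2$;
\item[(iii)] $\|D^j\bar u\|_\infty\le C\delta^{1-j-\eta}$ for $1\le j\le m$.
\end{enumerate}
Here $C$ may also depend on $m$ and $\eta$.
\end{theorem}

The function $\bar u$ is given by the formula
\[
\bar u(x)=\min_{\Gamma\in GL_d}\Big\{\int U(x+\delta\Gamma\xi)\rho(\xi)\,d\xi+M\delta^2\big(|\Gamma|^2+|\Gamma^{-1}|^2\big)^q\Big\},
\]
where $U$ is a perturbed value function within $O(\delta^2)$ of $u$, and $M,q$ are large constants. Appendix~\ref{app:intuition} explains this choice. Consistency transfers the theorem to the grid.

\begin{lemma}[A good feasible point]\label{lem:primal}
Suppose Assumptions~\ref{as:data} and~\ref{as:cons} hold, $\lambda\ge\lambda_*$, and $h$ is sufficiently small. Then some $\bar v\in\Kcal_h$ satisfies $\bar v\le\rho_\delta*u+C\delta^2$ on $G_h$.
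\end{lemma}

\subsection{Realizability of the Lagrange Multiplier}

The natural multiplier is the occupation measure of an optimal control. It can be singular, and then no grid resolves it. We instead start a cloud of initial states of width $\delta$ and drive all of them with the same control process. The cloud keeps a smooth density, however irregular the control is.

\begin{lemma}[Good multipliers]\label{lem:dual}
Suppose Assumptions~\ref{as:data} and~\ref{as:cons} hold and $\lambda\ge\lambda_*$. For every $x_0\in\T^d$ there is a multiplier $l$ such that
\[
\langle l,r\rangle\ge u(x_0)-C\delta^2
\quad\text{and}\quad
|\langle l,A_hv\rangle-Sv(x_0)|\le C\delta^2\max_{G_h}|v|
\]
for every grid function $v$. Consequently, $Sv\ge u-C\delta^2$ on $\T^d$ for every $v\in\Kcal_h$.
\end{lemma}

The last statement takes the place of the discrete comparison principle, which $A_h$ need not satisfy.

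\subsection{$L^2$-convergence Rate}

\begin{theorem}[$L^2$-convergence of $u_h$]\label{thm:l2}
Suppose Assumptions~\ref{as:data} and~\ref{as:cons} hold and $\lambda\ge\lambda_*$. Then
\[
\|u_h-u\|_{2,h}\le Ch^{k/(k+4)} .
\]
\end{theorem}

Lemma~\ref{lem:dual} controls only local averages of $u_h$. It is the strong convexity of the objective that excludes oscillations at the grid scale.

\begin{example}[An unstable stencil]
Let $d=1$, $\sigma=b=0$, $r=\lambda$, and $D_h^0v(x)=\{v(x-h)+2v(x)+v(x+h)\}/4$, with $1/h$ even. For $|c|\le1$, the function $1+c(-1)^{x/h}$ solves $A_hv=r$ and minimizes the linear objective $\langle v,1\rangle_h$ over $\Kcal_h$. So neither the difference equation nor its linear programming relaxation identifies $u=1$. MNS selects $c=0$.
\end{example}

\section{Error Guarantee of MNS}\label{sec:main}

We can now state the main result.

\begin{theorem}[$\hat u_h$ has nearly second order]\label{thm:main}
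Suppose Assumptions~\ref{as:data} and~\ref{as:cons} hold and $\lambda\ge\lambda_*$. Then
\[
\|\hat u_h-u\|_{L^1(\T^d)}\le Ch^{2k/(k+4)}
\qquad\text{and}\qquad
\sup_{\T^d}\,(u-\hat u_h)\le Ch^{2k/(k+4)} .
\]
\end{theorem}

The multipliers bound $\hat u_h-u$ from below at every point. The supersolution bounds a weighted mean of $\hat u_h-u$ from above. Together these control its $L^1$-norm.

Thus accuracy $\epsilon$ requires $O(\epsilon^{-d/2-2d/k})$ unknowns. A bound of order $1/2$ gives $O(\epsilon^{-2d})$, and a first-order bound gives $O(\epsilon^{-d})$. The theorem assumes nothing about the location of the kinks, the rank of the diffusion, or the regularity of the optimal policy.

To estimate the value at one given point, we keep the constraints and change the objective. Define
\[
\Theta(x)=\sup_{z\ne0}\frac{[u(x+z)+u(x-z)-2u(x)]_+}{|z|^2}.
\]

\begin{corollary}[Pointwise values]\label{cor:point}
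Under the assumptions of Theorem~\ref{thm:main}, for every $x\in\T^d$,
\[
\Big|\min_{v\in\Kcal_h}Sv(x)-u(x)\Big|\le C\min\big\{(1+\Theta(x))\,h^{2k/(k+4)},\ h^{k/(k+4)}\big\}.
\]
Moreover, $\Theta(x)<\infty$ for almost every $x$.
\end{corollary}

A standard two-point argument shows that the limiting exponent is the right one.

\begin{proposition}[Order two is a barrier]\label{prop:lower}
Fix $\lambda>0$. There are $K,R,B$ such that, for every $h$, any method that reads the data only on $G_h\times\Acal$ has $L^1$-error at least $h^2/(4\lambda)$ on some problem satisfying Assumption~\ref{as:data}.
\end{proposition}

\section{Error Guarantee of FH-MNS}\label{sec:horizon}

In the stationary problem, the threshold $\lambda_*$ depends on $k$. For a finite horizon this restriction disappears.

\begin{theorem}[Every order below two, for every horizon]\label{thm:horizon}
Let $T>0$. Suppose $\sigma,b,f$ are continuous, and are bounded in $C^{1,1}([0,T]\times\T^d)$ uniformly in $a$. Suppose also that $g\in C^{1,1}(\T^d)$ and that Assumption~\ref{as:cons} holds in dimension $d+1$. Then
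\[
\|\hat V_h-V\|_{L^1([0,T]\times\T^d)}\le Ch^{2k/(k+4)},
\]
with $C$ independent of $h$.
\end{theorem}

FH-MNS uses $1/h$ clock levels, so the order is the same in time as in space. The example in Proposition~\ref{prop:lower} can also be placed in $g$. Hence, for finite-horizon problems with $C^{1,1}$ data, the supremum of the $L^1$-orders attainable from grid data is exactly two.

\section{Conclusions}

We showed that degenerate Bellman equations with $C^{1,1}$ data can be solved to any order below two on a fixed stencil. The scheme replaces the discrete equation by a minimum-norm problem, so that consistency is the only property required of the stencil. We do not reach the endpoint $h^2$, and the two-sided bounds of nearly second order are not uniform in space. Boundary conditions, and stationary problems with a small discount rate, are not covered.

\begin{thebibliography}{99}\small
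\bibitem[Barles and Jakobsen(2007)]{BJ07} G. Barles and E. R. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations. \emph{Math. Comp.}, 76, 2007.
\bibitem[Barles and Souganidis(1991)]{BS91} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4, 1991.
\bibitem[Basti and Camilli(2026)]{BC26} A. Basti and F. Camilli. Convergence of nonmonotone schemes to viscosity solutions via local comparison. arXiv:2611.29522, 2026.
\bibitem[Bokanowski et~al.(2018)]{BPR18} O. Bokanowski, A. Picarelli, and C. Reisinger. High-order filtered schemes for time-dependent second order HJB equations. \emph{ESAIM Math. Model. Numer. Anal.}, 52, 2018.
\bibitem[Bonnet et~al.(2026)]{BCDN26} G. Bonnet, A. Cangiani, A. Dedner, and R. H. Nochetto. Virtual element methods for a class of fully nonlinear elliptic PDEs. arXiv:2607.03850, 2026.
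\bibitem[Bramble and Schatz(1977)]{BrS77} J. H. Bramble and A. H. Schatz. Higher order local accuracy by averaging in the finite element method. \emph{Math. Comp.}, 31, 1977.
\bibitem[Debrabant and Jakobsen(2013)]{DJ13} K. Debrabant and E. R. Jakobsen. Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. \emph{Math. Comp.}, 82, 2013.
\bibitem[de Farias and Van Roy(2003)]{dFVR03} D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. \emph{Oper. Res.}, 51, 2003.
\bibitem[Dong and Krylov(2005)]{DK05} H. Dong and N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman equations with constant coefficients. \emph{Algebra i Analiz}, 17, 2005.
\bibitem[Dong and Krylov(2007)]{DK07} H. Dong and N. V. Krylov. The rate of convergence of finite-difference approximations for parabolic Bellman equations with Lipschitz coefficients in cylindrical domains. \emph{Appl. Math. Optim.}, 56, 2007.
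\bibitem[Evans(2010)]{E10} L. C. Evans. Adjoint and compensated compactness methods for Hamilton--Jacobi PDE. \emph{Arch. Ration. Mech. Anal.}, 197, 2010.
\bibitem[Feng and Lewis(2021)]{FL21} X. Feng and T. Lewis. A narrow-stencil finite difference method for approximating viscosity solutions of Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Numer. Anal.}, 59, 2021.
\bibitem[Fleming and Soner(2006)]{FS06} W. H. Fleming and H. M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, 2nd edition, 2006.
\bibitem[Fleming and Vermes(1989)]{FV89} W. H. Fleming and D. Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.}, 27, 1989.
\bibitem[Froese and Oberman(2013)]{FO13} B. D. Froese and A. M. Oberman. Convergent filtered schemes for the Monge--Amp\`ere partial differential equation. \emph{SIAM J. Numer. Anal.}, 51, 2013.
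\bibitem[Huang and Jiang(2022)]{HJ22} A. Huang and N. Jiang. Beyond the return: Off-policy function estimation under user-specified error-measuring distributions. \emph{NeurIPS}, 2022.
\bibitem[Krylov(1980)]{K80} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem[Krylov(2000)]{K00} N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields}, 117, 2000.
\bibitem[Krylov(2005)]{K05} N. V. Krylov. The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. \emph{Appl. Math. Optim.}, 52, 2005.
\bibitem[Krylov(2014)]{K14} N. V. Krylov. Rate of convergence of difference approximations for uniformly nondegenerate elliptic Bellman's equations. \emph{Appl. Math. Optim.}, 69, 2014. arXiv:1203.2905.
\bibitem[Kunita(1990)]{Ku90} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
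\bibitem[Lin and Tadmor(2001)]{LT01} C.-T. Lin and E. Tadmor. $L^1$-stability and error estimates for approximate Hamilton--Jacobi solutions. \emph{Numer. Math.}, 87, 2001.
\bibitem[Lindsey and Rubinstein(2017)]{LR17} M. Lindsey and Y. A. Rubinstein. Optimal transport via a Monge--Amp\`ere optimization problem. \emph{SIAM J. Math. Anal.}, 49, 2017.
\bibitem[Motzkin and Wasow(1953)]{MW53} T. S. Motzkin and W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. \emph{J. Math. Physics}, 31, 1953.
\bibitem[Qi(2026)]{Q26} J. Qi. Convergence rates for vanishing viscosity approximations of possibly degenerate viscous Hamilton--Jacobi equations. arXiv:2607.05186, 2026.
\bibitem[Smears and S\"uli(2014)]{SS14} I. Smears and E. S\"uli. Discontinuous Galerkin finite element approximation of Hamilton--Jacobi--Bellman equations with Cordes coefficients. \emph{SIAM J. Numer. Anal.}, 52, 2014.
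\bibitem[Uehara et~al.(2023)]{UKLS23} M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. \emph{NeurIPS}, 2023. arXiv:2302.02392.
\bibitem[Zhan et~al.(2022)]{ZHHJL22} W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{More Related Works}\label{app:related}

\paragraph{Optimization over supersolutions.}
The description of the value function by linear inequalities is classical, both for diffusions \citep{FV89} and in approximate dynamic programming \citep{dFVR03}. \citet{LR17} discretize a Monge--Amp\`ere problem by a related convex relaxation. From \citet{UKLS23} we take the combination of this relaxation with a squared norm and an adjoint multiplier, which turns weak information about the constraint into a strong error bound.

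\paragraph{Adjoint methods and averaged errors.}
\citet{LT01} use a dual equation and semiconcavity to obtain better rates in $L^1$ than in $L^\infty$ for first-order equations. The nonlinear adjoint method of \citet{E10} develops this viewpoint, and \citet{Q26} uses it for averaged vanishing-viscosity estimates with degenerate diffusion. Improving a numerical solution by local averaging goes back to \citet{BrS77}.

\paragraph{Regularization of value functions.}
Perturbing the coefficients before mollifying is due to \citet{K00}. Adjoining a derivative process to the state is a standard way to estimate derivatives of value functions \citep{K80}. Theorem~\ref{thm:reg} uses both. To our knowledge, the new step is to treat the derivative process as the shape of the mollifier and then eliminate it by a penalized convex minimization.

\section{Intuition of Why Second-Order Supersolutions Exist}\label{app:intuition}

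This section is informal and is not used in the proofs.

Mollification averages $u$ over a cloud of points $x+\delta\xi$. Suppose the cloud is moved rigidly along a trajectory $X_t$. Then each of its points follows dynamics that are wrong by $O(\delta)$, which is the cost of the usual shaking argument. If instead the cloud is deformed by the Jacobian $\Gamma_t$ of the flow, the points $X_t+\delta\Gamma_t\xi$ follow dynamics that are wrong by only $O(\delta^2)$.

This produces a supersolution in the enlarged state $(x,\Gamma)$. The motion of $x$ does not depend on $\Gamma$, so minimizing over $\Gamma$ leaves a supersolution in $x$ alone. A minimum could create new kinks. It does not do so here, because the average of a convex function over $x+\delta\Gamma\xi$ is convex in $\Gamma$, and value functions are convex up to a quadratic. A steep penalty then makes the minimizer unique and nondegenerate, and it keeps the width of the cloud close to $\delta$.

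\section{Proofs for Section~\ref{sec:l2}}

We use Lemmas~\ref{lem:sde}--\ref{lem:semi} from Appendix~\ref{app:aux}. A continuous function $F$ is called $C_0$-semiconvex if $F(x+z)+F(x-z)-2F(x)\ge-C_0|z|^2$ for all $x,z$. Equivalently, $F+C_0|\cdot|^2/2$ is convex.

\subsection{Proof of Theorem~\ref{thm:reg}}

\paragraph{First Step: A perturbed value function.}
With the notation of Lemma~\ref{lem:sde}, define
\[
U(x)=\sup_{\alpha,p}\big\{J(x,\alpha,p)-\delta^{-2}N(p)\big\}.
\]
By that lemma, $U$ is Lipschitz and $C_0$-semiconvex, with constants independent of $\delta$. Since $C\sqrt N-\delta^{-2}N\le C^2\delta^2/4$, the lemma also gives
\begin{equation}\label{eq:U}
u\le U\le u+C\delta^2 .
\end{equation}
Let $Y$ start at $y$ and be driven on $[0,t]$ by any pair $(\alpha,p)$ with $\E\int_0^t|p_s|^2ds<\infty$. Then
\begin{equation}\label{eq:dpp}
U(y)\ge\E\Big[\int_0^te^{-\lambda s}\{r^{\alpha_s}(Y_s)-\delta^{-2}|p_s|^2\}\,ds+e^{-\lambda t}U(Y_t)\Big].
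\end{equation}
To see this, partition $\T^d$ into finitely many small cells and choose a nearly optimal pair for one point of each cell. After time $t$, run the pair belonging to the cell of $Y_t$ on the subsequent Brownian increments. The payoffs are uniformly Lipschitz in the initial point, so the loss can be made arbitrarily small.

\paragraph{Second Step: Definition of $\bar u$ and proof of (ii).}
Let $q\ge2$. We choose it in the last step, depending only on $m,d,\eta$. Let $M\ge1$ be a large constant independent of $\delta$. For invertible $\Gamma$, put
\begin{gather*}
\kappa(\Gamma)=|\Gamma|^2+|\Gamma^{-1}|^2\ge2,\qquad
\Phi(x,\Gamma)=\int U(x+\delta\Gamma\xi)\rho(\xi)\,d\xi,\\
\Psi(x,\Gamma)=\Phi(x,\Gamma)+M\delta^2\kappa(\Gamma)^q,\qquad
\bar u(x)=\inf_{\Gamma\in GL_d}\Psi(x,\Gamma).
\end{gather*}
Because $\rho$ is radial, $\Psi(x,\Gamma O)=\Psi(x,\Gamma)$ for orthogonal $O$. By the polar decomposition, the infimum may be taken over the open convex cone $\mathcal P$ of symmetric positive definite matrices. Derivatives in $\Gamma$ below are taken within the symmetric matrices. The function $\Phi$ is smooth, as the change of variables in the fourth step shows.

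Let $\mu=\int\xi_1^2\rho$. Semiconvexity of $U$ implies that $\Phi(x,\Gamma)+C_0\mu\delta^2|\Gamma|^2/2$ is convex in $\Gamma$. The function $\tr\Gamma^{-2}$ is convex on $\mathcal P$, so $D^2\kappa\succeq2I$ and $D^2(\kappa^q)\succeq2q\kappa^{q-1}I$. For $M\ge C_0\mu$ we obtain
\begin{equation}\label{eq:convex}
D_\Gamma^2\Psi\succeq\delta^2\kappa^{q-1}I\quad\text{on }\mathcal P .
\end{equation}
Also, $\Phi$ is bounded, while $\kappa$ tends to infinity at the boundary of $\mathcal P$ and at infinity. So there is a unique minimizer $\Gamma(x)\in\mathcal P$. By the implicit function theorem, $\Gamma(\cdot)$ and $\bar u$ are smooth and periodic.

Since $\rho$ is even, $\Phi(x,\Gamma)\ge U(x)-C_0\mu\delta^2|\Gamma|^2/2$. Together with \eqref{eq:U}, this gives
\[
u(x)+\tfrac12M\delta^2\kappa(\Gamma(x))^q\le\bar u(x)\le\Psi(x,I)\le\rho_\delta*u(x)+C\delta^2 .
\]
This proves (ii), because $\rho_\delta*u$ and $u$ have the same integral. As $u$ is Lipschitz, it also gives
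\begin{equation}\label{eq:kappa}
\delta^2\kappa(\Gamma(x))^q\le C\delta .
\end{equation}

\paragraph{Third Step: Proof of (i).}
Fix $x_0$ and an action $a$, and suppress the superscript $a$. Let $X$ start at $x_0$ under the constant control $a$. Writing $\sigma_i$ for the columns of $\sigma$, let
\[
d\Gamma_t=Db(X_t)\Gamma_t\,dt+\sum_iD\sigma_i(X_t)\Gamma_t\,dW_t^i,\qquad\Gamma_0=\Gamma(x_0).
\]
The matrix $\Gamma_t$ is invertible, and its inverse solves the linear equation
\[
d\Gamma_t^{-1}=\Gamma_t^{-1}\Big\{\sum_i(D\sigma_i)^2-Db\Big\}(X_t)\,dt-\sum_i\Gamma_t^{-1}D\sigma_i(X_t)\,dW_t^i .
\]
Hence the drift and diffusion coefficients of $\kappa_t=\kappa(\Gamma_t)$ are bounded by $\kappa_t$ times a constant depending only on $K,d,d'$. By It\^o's formula, the drift of $\kappa_t^q$ is at most $\Lambda q^2\kappa_t^q$, with $\Lambda=\Lambda(K,d,d')$. If $\lambda\ge\Lambda q^2+1$, localization and Fatou's lemma give
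\begin{equation}\label{eq:lyap}
\kappa_0^q\ge\E\Big[\int_0^te^{-\lambda s}\kappa_s^q\,ds+e^{-\lambda t}\kappa_t^q\Big].
\end{equation}

For each $\xi$, the process $Y_t=X_t+\delta\Gamma_t\xi$ solves the perturbed equation of Lemma~\ref{lem:sde}. The drift perturbation is
\[
b(X_t)+Db(X_t)\,\delta\Gamma_t\xi-b(X_t+\delta\Gamma_t\xi),
\]
and the diffusion perturbation has the same form. By Taylor's formula, $|p_t|\le C\delta^2|\Gamma_t\xi|^2$. Therefore
\[
\delta^{-2}|p_t|^2\le C\delta^2\kappa_t^2|\xi|^4 .
\]
Since $\rho$ is even and $r\in C^{1,1}$, we also have $\int r(X_t+\delta\Gamma_t\xi)\rho(\xi)\,d\xi\ge r(X_t)-C\delta^2\kappa_t$. Apply \eqref{eq:dpp} for each $\xi$ and integrate against $\rho$. This yields
\[
\Phi(x_0,\Gamma_0)\ge\E\Big[\int_0^te^{-\lambda s}\{r(X_s)-C_1\delta^2\kappa_s^2\}\,ds+e^{-\lambda t}\Phi(X_t,\Gamma_t)\Big],
\]
where $C_1$ does not depend on $M$. Take $M\ge C_1$ and add $M\delta^2$ times \eqref{eq:lyap}. Using $q\ge2$ and $\Psi(X_t,\Gamma_t)\ge\bar u(X_t)$, we get
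\[
\bar u(x_0)\ge\E\Big[\int_0^te^{-\lambda s}r(X_s)\,ds+e^{-\lambda t}\bar u(X_t)\Big].
\]
Apply It\^o's formula to the smooth function $\bar u$, divide by $t$, and let $t\downarrow0$. The result is $A^a\bar u(x_0)\ge r^a(x_0)$.

\paragraph{Fourth Step: The penalty controls the derivatives of $\Psi$.}
Fix $x_0$. Put $\Gamma_0=\Gamma(x_0)$, $\kappa_0=\kappa(\Gamma_0)$ and $P_0=\delta^2\kappa_0^q$. Since $U$ is semiconvex and Lipschitz, there is $\nu\in\R^d$ with $|\nu|\le C$ such that
\[
F(y)=U(x_0+y)-U(x_0)-\nu\cdot y+\tfrac12C_0|y|^2
\]
is convex and nonnegative, with $F(0)=0$. For $\Gamma\in\mathcal P$, define
\[
H(z,\Gamma)=\int F(\delta z+\delta\Gamma\xi)\rho(\xi)\,d\xi
=\int F(\delta y)\,\frac{\rho(\Gamma^{-1}(y-z))}{\det\Gamma}\,dy .
\]
Then
\begin{equation}\label{eq:split}
\Psi(x_0+\delta z,\Gamma)-U(x_0)-\delta\nu\cdot z
=H(z,\Gamma)-\tfrac12C_0\delta^2(|z|^2+\mu|\Gamma|^2)+M\delta^2\kappa(\Gamma)^q .
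\end{equation}

Let $\partial^j$ denote any derivative of order $j\ge1$ in $(z,\Gamma)$. For $\xi=\Gamma^{-1}(y-z)$, induction gives $|\partial^j\xi|\le C_j|\Gamma^{-1}|^j(1+|\xi|)$. Hence
\[
|\partial^j\log(1+|\xi|^2)|\le C_j\kappa^{j/2},\qquad\text{and also}\qquad|\partial^j\log\det\Gamma|\le C_j\kappa^{j/2}.
\]
So each derivative of order $j$ of the kernel $\rho(\xi)/\det\Gamma$ is bounded by $C_j\kappa^{j/2}$ times the kernel itself. This justifies differentiation under the integral sign. Because $F\ge0$, it also shows that
\begin{equation}\label{eq:self}
|\partial^jH|\le C_j\kappa^{j/2}H .
\end{equation}

It remains to bound $H(0,\Gamma_0)$. The function $s\mapsto\int F(s\delta\Gamma_0\xi)\rho(\xi)\,d\xi$ is convex and vanishes at $s=0$. Its value at $s=1$ is therefore at most its derivative there. Since $s\mapsto\Psi(x_0,s\Gamma_0)$ is stationary at $s=1$, we can read this derivative from \eqref{eq:split}:
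\begin{equation}\label{eq:H}
H(0,\Gamma_0)\le C_0\mu\delta^2|\Gamma_0|^2+2Mq\delta^2\kappa_0^{q-1}\big(|\Gamma_0^{-1}|^2-|\Gamma_0|^2\big)\le CP_0 .
\end{equation}

\paragraph{Fifth Step: Proof of (iii).}
Let $\phi(z,\Gamma)$ be the expression \eqref{eq:split} divided by $P_0$. We have $|\partial^j\kappa|\le C_j\kappa^{1+j/2}$, and hence $|\partial^j(\kappa^q)|\le C\kappa^{q+j/2}$. With \eqref{eq:convex}, \eqref{eq:self} and \eqref{eq:H}, this shows that at $(0,\Gamma_0)$,
\[
|\partial^j\phi|\le C\kappa_0^{(m+1)/2}\quad(1\le j\le m+1),\qquad|(D_\Gamma^2\phi)^{-1}|\le C\kappa_0 .
\]
The constants here depend on $q$, but the powers of $\kappa_0$ do not.

Differentiate the identity $D_\Gamma\phi(z,\Gamma(x_0+\delta z))=0$ repeatedly. Each derivative of order $1,\dots,m$ of $z\mapsto\min_\Gamma\phi(z,\Gamma)$ is then a polynomial in the quantities just bounded, and the polynomial depends only on $m$ and $d$. At $z=0$, these derivatives are therefore at most $C\kappa_0^{n}$, where $n=n(m,d)$ is independent of $q$. Undoing the scaling and using \eqref{eq:kappa}, for $1\le j\le m$ we get
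\[
|D^j\bar u(x_0)|\le|\nu|\mathbf 1_{\{j=1\}}+C\delta^{-j}P_0\kappa_0^n\le C\delta^{1-j-n/q}.
\]
Choose $q=\max\{2,n/\eta\}$. Finally, let $\lambda_1$ be the larger of $\Lambda q^2+1$ and the threshold in Lemma~\ref{lem:sde}. \qed

\subsection{Proof of Lemma~\ref{lem:primal}}

We start with a reduction that is also used in the next proof. By Lemma~\ref{lem:avg}, the averaged coefficients $\tilde\sigma=S\sigma$ and $\tilde b=Sb$ are within $C\delta^2$ of $\sigma$ and $b$. Uniformly in $a$, they satisfy
\begin{equation}\label{eq:coef}
\|\tilde\sigma\|_{C^{1,1}}+\|\tilde b\|_{C^{1,1}}\le K',\qquad
\|D^j\tilde\sigma\|_\infty+\|D^j\tilde b\|_\infty\le K_j\delta^{1-j}\quad(j\ge1),
\end{equation}
where $K'$ and $K_j$ do not depend on $h$, $r$ or $\lambda$. The averaged dynamics are a perturbation of the original ones with $|p_t|\le C\delta^2$. By Lemma~\ref{lem:sde}, the two value functions differ by at most $C\delta^2$. Such a change does not affect the statements of Lemmas~\ref{lem:primal} and~\ref{lem:dual}. In both proofs we therefore let $\sigma,b,c_\beta,A^a,J,u$ refer to the averaged problem.

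Take $\bar u$ from Theorem~\ref{thm:reg} with $m=k+2$ and $\eta=1$. Taylor's formula, Assumption~\ref{as:cons} and \eqref{eq:delta} give
\[
|A_h^a\bar u-A^a\bar u|\le Ch^k\max_{k\le j\le k+2}\|D^j\bar u\|_\infty\le Ch^k\delta^{-k-2}=C\delta^2 .
\]
Since $A_h^a1=\lambda$, the function $\bar v=\bar u+C\delta^2/\lambda$ satisfies $A_h^a\bar v\ge r^a$ on $G_h$. By (ii), it has the required upper bound, and it takes values in $[0,2B]$ when $h$ is small. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Choose a control $\alpha$ with $J(x_0,\alpha)\ge u(x_0)-\delta^2$. Let $X_t(x)$ be the state in $\R^d$ started at $x$ and driven by this same process $\alpha$.

We use the following result of \citet[Theorem 4.6.5]{Ku90}. Suppose the coefficients of an It\^o equation are predictable and smooth in $x$, and that they and their derivatives of each order are uniformly bounded. Then the solution has a version for which $x\mapsto X_t(x)$ is a smooth diffeomorphism of $\R^d$. Its derivatives solve the formally differentiated equations.

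Let $\psi_t\ge0$ be the density of the image of $\zeta_\delta(x-x_0)\,dx$ under $X_t$, periodized to $\T^d$. Then $\langle\psi_0,v\rangle_h=Sv(x_0)$. Define
\[
l(x,da)=\E\int_0^\infty e^{-\lambda t}\psi_t(x)\,\mathbf 1\{\alpha_t\in da\}\,dt .
\]

\paragraph{First Step: The cloud remains smooth.}
With the norm $[\,\cdot\,]$ and the integer $m_0$ of Lemma~\ref{lem:grid}, we claim that
\begin{equation}\label{eq:cloud}
\E\,[\psi_t]\le Ce^{\Lambda t}.
\end{equation}
The rescaled flow $\Xi_t(z)=\delta^{-1}X_t(x_0+\delta z)$ has coefficients $\delta^{-1}b^{\alpha_t}(\delta\,\cdot)$ and $\delta^{-1}\sigma^{\alpha_t}(\delta\,\cdot)$. By \eqref{eq:coef}, their derivatives of each positive order are bounded independently of $\delta$.

Both $D\Xi_t$ and its inverse start at $I$ and solve linear equations with bounded coefficients. Each higher derivative starts at zero and solves such an equation with forcing terms that are polynomials in lower derivatives, with bounded coefficients. By induction, It\^o's formula and Gronwall's inequality, each fixed moment of $(D\Xi_t(z))^{-1}$ and of $D^j\Xi_t(z)$, $1\le j\le m_0+1$, is at most $Ce^{\Lambda t}$. The bound is uniform in $z$, $\delta$ and $\alpha$.

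The image $\varphi_t$ of $\zeta$ under $\Xi_t$ satisfies $\varphi_t(\Xi_t(z))=\zeta(z)\det\big((D\Xi_t(z))^{-1}\big)$. By the chain rule, for $|\beta|\le m_0$,
\[
(\partial^\beta\varphi_t)(\Xi_t(z))=\sum_{|\beta'|\le|\beta|}Q_{\beta,\beta'}(t,z)\,\partial^{\beta'}\zeta(z),
\]
where each $Q_{\beta,\beta'}$ is a polynomial in the processes just estimated. Changing variables in the $L^1$-norm and taking expectations gives $\E\|\partial^\beta\varphi_t\|_{L^1}\le Ce^{\Lambda t}$. The function $\psi_t$ is the periodization of $\delta^{-d}\varphi_t(\cdot/\delta)$, and periodization does not increase $L^1$-norms. This proves \eqref{eq:cloud}. From now on, let $\lambda\ge\Lambda+1$. By \eqref{eq:cube}, $l$ is then finite.

\paragraph{Second Step: The adjoint equation.}
For a smooth periodic $F$, It\^o's formula gives $F(x)=\E\int_0^\infty e^{-\lambda t}A^{\alpha_t}F(X_t(x))\,dt$. Integrate against $\psi_0$ and then integrate by parts. Since $F$ is arbitrary,
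\[
\psi_0=\E\int_0^\infty e^{-\lambda t}\sum_{|\beta|\le2}(-\partial)^\beta(c_\beta^{\alpha_t}\psi_t)\,dt
\]
as distributions. By \eqref{eq:cloud} and \eqref{eq:cube}, the integral converges absolutely in the supremum norm. So the identity holds at every point.

On the other hand, summation by parts gives
\[
\langle l,A_hv\rangle=\Big\langle\E\int_0^\infty e^{-\lambda t}\sum_{|\beta|\le2}(D_h^\beta)^\top(c_\beta^{\alpha_t}\psi_t)\,dt,\ v\Big\rangle_h .
\]
By \eqref{eq:coef} and Leibniz's rule, $[c_\beta^a\psi_t]\le C[\psi_t]$. Lemma~\ref{lem:grid}(a) and \eqref{eq:cloud} now yield
\[
|\langle l,A_hv\rangle-\langle\psi_0,v\rangle_h|\le C\delta^2\max_{G_h}|v| .
\]

\paragraph{Third Step: The reward.}
Put $\underline r^a=\zeta_\delta*r^a-C\delta^2$, with $C$ chosen so that $r^a-2C\delta^2\le\underline r^a\le r^a$. We have $[\underline r^a\psi_t]\le C[\psi_t]$. Using $\psi_t\ge0$, $\int\psi_t=1$ and Lemma~\ref{lem:grid}(b),
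\[
\langle\psi_t,r^a\rangle_h\ge\langle\psi_t,\underline r^a\rangle_h\ge\int\psi_tr^a-C\delta^2(1+[\psi_t]).
\]
Set $a=\alpha_t$, multiply by $e^{-\lambda t}$, and integrate. Then
\[
\langle l,r\rangle\ge\int\zeta_\delta(x-x_0)J(x,\alpha)\,dx-C\delta^2\ge J(x_0,\alpha)-C\delta^2\ge u(x_0)-C\delta^2 .
\]
The middle inequality uses that $\zeta$ is even and that $J(\cdot,\alpha)$ is semiconvex.

Finally, if $v\in\Kcal_h$, then $\langle l,A_hv\rangle\ge\langle l,r\rangle$ because $l$ is nonnegative. As $|v|\le2B$, we conclude that $Sv(x_0)\ge u(x_0)-C\delta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:l2}}

From here on, $u$ is again the value function of the original problem. All errors are bounded by a constant, so we may assume that $h$ is small.

For $v\in\Kcal_h$ we have $\int u\,Sv=\langle\zeta_\delta*u,v\rangle_h$. Hence Lemma~\ref{lem:semi} gives
\begin{equation}\label{eq:transfer}
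\Big|\int u\,(Sv-u)-\langle u,v-u\rangle_h\Big|\le C\delta^2 .
\end{equation}
By Lemma~\ref{lem:dual} and $0\le u\le B$, it follows that
\begin{equation}\label{eq:D}
\langle u,u_h-u\rangle_h\ge-C\delta^2 .
\end{equation}
Minimality of $u_h$, Lemma~\ref{lem:primal} and Lemma~\ref{lem:semi} give
\begin{equation}\label{eq:P}
\|u_h\|_{2,h}^2-\|u\|_{2,h}^2\le\|\bar v\|_{2,h}^2-\|u\|_{2,h}^2\le3B\,\|(\bar v-u)_+\|_{1,h}\le C\delta^2 .
\end{equation}
Substitute \eqref{eq:D} and \eqref{eq:P} into the identity
\begin{equation}\label{eq:identity}
\|u_h-u\|_{2,h}^2+2\langle u,u_h-u\rangle_h=\|u_h\|_{2,h}^2-\|u\|_{2,h}^2 .
\end{equation}
We obtain $\|u_h-u\|_{2,h}^2\le C\delta^2$. \qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}

Again we may assume that $h$ is small. Lemma~\ref{lem:dual} gives $\hat u_h-u+C_2\delta^2\ge0$ for some constant $C_2$, which is the second claim. By \eqref{eq:identity} and \eqref{eq:P}, $\langle u,u_h-u\rangle_h\le C\delta^2$. Then \eqref{eq:transfer} gives $\int u(\hat u_h-u)\le C\delta^2$. Since $1\le u\le B$,
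\[
\int|\hat u_h-u|\le C_2\delta^2+\int u\,(\hat u_h-u+C_2\delta^2)\le C\delta^2 .
\]
By \eqref{eq:delta}, $\delta^2=h^{2k/(k+4)}$. \qed

\subsection{Proof of Corollary~\ref{cor:point}}

Let $h$ be small. Lemma~\ref{lem:dual} gives the lower bound on the minimum, so it suffices to bound $S\bar v(x)$ from above. By semiconvexity, there is $|\nu|\le C$ with $u(x-z)\ge u(x)-\nu\cdot z-C|z|^2$ for all $z$. By the definition of $\Theta$,
\[
u(x+z)\le u(x)+\nu\cdot z+(C+\Theta(x))|z|^2 .
\]
At grid points $y$ with $|y-x|\le\delta$, Lemma~\ref{lem:primal} therefore gives
\[
\bar v(y)\le u(x)+\nu\cdot(y-x)+C(1+\Theta(x))\delta^2 .
\]
At the same points, Lipschitz continuity of $u$ gives $\bar v(y)\le u(x)+C\delta$. The operator $S$ is positive, and by Lemma~\ref{lem:avg} it reproduces affine functions up to $O(\delta^2)$. Both bounds follow. By Alexandrov's theorem, the semiconvex function $u$ has a second-order expansion at almost every point. Since $u$ is bounded, $\Theta$ is finite at each such point. \qed

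\subsection{Proof of Proposition~\ref{prop:lower}}

Take one action and $\sigma=b=0$, so that $u=r/\lambda$. The rewards $\lambda$ and $\lambda+h^2\sin^2(\pi x_1/h)$ agree on $G_h$, and their $C^{1,1}$-norms are bounded independently of $h$. The two value functions are at $L^1$-distance $h^2/(2\lambda)$. Any output is at least half this distance from one of them. \qed

\section{Proof for Section~\ref{sec:horizon}}

The functions $\theta$ and $\chi$ vanish to infinite order at $s=0$ and vanish on $[\frac12,1]$. Hence the data in \eqref{eq:clock} are periodic in $s$ and satisfy Assumption~\ref{as:data} on $\T^{d+1}$. The constant $K$ does not depend on $\lambda$. Neither does $\lambda_*$, so the choice in Algorithm~\ref{alg:fh} is possible.

Start the clock at $s\in[0,\frac14]$. It moves at unit speed until it reaches $\frac12$. Afterwards it stays in $[\frac12,\frac34]$, where the reward is the constant $\lambda c$. While the clock is in $(0,\frac14)$, the strictly increasing deterministic time change $t\mapsto\tau(s+t)$ turns the equation for $X$ into the finite-horizon dynamics. It also gives a bijection between the controls of the two problems on this interval. While the clock is in $[\frac14,\frac12]$, the state $X$ is frozen and $g(X)$ is collected with total weight $\int\chi=1$. Since $e^{-\lambda t}e^{\lambda(s+t)}=e^{\lambda s}$, the value function of \eqref{eq:clock} satisfies
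\[
u(s,x)=c+e^{\lambda s}V(\tau(s),x),\qquad s\in[0,\tfrac14].
\]
Therefore
\[
\|\hat V_h-V\|_{L^1}=\int_0^{1/4}\!\!\int_{\T^d}\theta(s)^2e^{-\lambda s}|\hat u_h-u|\,dx\,ds\le\|\theta\|_\infty^2\,\|\hat u_h-u\|_{L^1(\T^{d+1})}.
\]
Theorem~\ref{thm:horizon} now follows from Theorem~\ref{thm:main}. \qed

\section{Auxiliary Lemmas}\label{app:aux}

The four lemmas below are standard estimates. We include proofs to fix the dependence of the constants.

\begin{lemma}[Perturbed dynamics]\label{lem:sde}
Suppose Assumption~\ref{as:data} holds and $\lambda$ exceeds a threshold depending only on $K,d,d'$. Let $p=(p^b,p^\sigma)$ be predictable, with $N(p)=\E\int_0^\infty e^{-\lambda t}|p_t|^2dt<\infty$. Define
\begin{gather*}
dY_t=\{b^{\alpha_t}(Y_t)+p_t^b\}\,dt+\{\sigma^{\alpha_t}(Y_t)+p_t^\sigma\}\,dW_t,\qquad Y_0=x,\\
J(x,\alpha,p)=\E\int_0^\infty e^{-\lambda t}r^{\alpha_t}(Y_t)\,dt .
\end{gather*}
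Then $J(\cdot,\alpha,p)$ is $C$-Lipschitz and $C$-semiconvex, uniformly in $(\alpha,p)$, and
\[
|J(x,\alpha,p)-J(x,\alpha)|\le CN(p)^{1/2}.
\]
In particular, $u$ is $C$-Lipschitz and $C$-semiconvex.
\end{lemma}

\begin{proof}
Let $Y^\pm$ start at $x\pm z$, and put $\Delta=Y^++Y^--2Y$. The perturbation cancels in $Y^\pm-Y$ and in $\Delta$. For $F\in C^{1,1}$, up to a dimensional constant,
\[
|F(Y^+)+F(Y^-)-2F(Y)|\lesssim\|F\|_{C^{1,1}}\big(|\Delta|+|Y^+-Y|^2+|Y^--Y|^2\big).
\]
It\^o's formula and Gronwall's inequality give first $\E|Y_t^\pm-Y_t|^4\le e^{\Lambda t}|z|^4$, and then $\E|\Delta_t|^2\le Ce^{\Lambda t}|z|^4$. Applying the display to $F=r^a$ proves semiconvexity for $\lambda\ge\Lambda+1$. The first moment bound gives the Lipschitz property. Both properties are preserved by suprema.

Next, $\frac{d}{dt}\E|Y_t-X_t|^2\le\Lambda\E|Y_t-X_t|^2+2\E|p_t|^2$. Hence $\int_0^\infty e^{-\lambda t}\E|Y_t-X_t|^2dt\le2N(p)$, and the last bound follows from the Cauchy--Schwarz inequality.
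\end{proof}

\begin{lemma}[Smooth functions on the grid]\label{lem:grid}
Let $m_0=k+d+2$. For a smooth periodic $F$, set $[F]=\sum_{j=0}^{m_0}\delta^j\|D^jF\|_{L^1}$. Then
\begin{enumerate}
\item[(a)] $\|(D_h^\beta)^\top F-(-\partial)^\beta F\|_{1,h}\le C\delta^2[F]$ for $|\beta|\le2$, under Assumption~\ref{as:cons};
\item[(b)] $|\langle F,1\rangle_h-\int F|\le C\delta^4[F]$, with $C$ depending only on $k,d$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a cube $Q$ of side $h$, the fundamental theorem of calculus in each variable gives
\begin{equation}\label{eq:cube}
h^d\sup_Q|F|\le C\sum_{i=0}^dh^i\|D^iF\|_{L^1(Q)} .
\end{equation}
The transpose is $(D_h^\beta)^\top F(x)=h^{-|\beta|}\sum_zw_{\beta,z}F(x-hz)$. By Taylor's formula and consistency, the error in (a) at $x$ is at most $Ch^k\sum_z\int_0^1|D^{k+|\beta|}F(x-shz)|\,ds$. Sum over $x$ and apply \eqref{eq:cube} on the shifted grid cubes. The result is at most
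\[
Ch^k\sum_{i=0}^dh^i\delta^{-k-|\beta|-i}[F]\le Ch^k\delta^{-k-2}[F]=C\delta^2[F].
\]
For (b), the difference equals the sum of Fourier coefficients $\sum_{n\in\Z^d\setminus\{0\}}\widehat F(n/h)$. We have $|\widehat F(n/h)|\le C(h/|n|)^{m_0}\|D^{m_0}F\|_{L^1}$. The sum converges because $m_0>d$, and $(h/\delta)^{m_0}\le\delta^4$ by \eqref{eq:delta}.
\end{proof}

\begin{lemma}[Local averages]\label{lem:avg}
Suppose $F$ has $C^{1,1}$-norm at most one on the ball of radius $\delta$ around $x$. Then
\[
|SF(x)-F(x)|\le C\delta^2,\qquad|DSF(x)|\le C,\qquad|D^jSF(x)|\le C_j\delta^{2-j}\quad(j\ge2).
\]
The constants depend only on $j,k,d,\zeta$.
\end{lemma}

\begin{proof}
Let $P$ be the affine Taylor polynomial of $F$ at $x$. On the ball, $|F-P|\le\delta^2$. The ball contains $O((\delta/h)^d)$ grid points, so $|D^jS(F-P)(x)|\le C_j\delta^{2-j}$ for $j\ge0$. Apply Lemma~\ref{lem:grid}(b) to the periodization of $y\mapsto D^j\zeta_\delta(x-y)P(y)$. This gives $|D^jSP(x)-D^j(\zeta_\delta*P)(x)|\le C_j\delta^{4-j}$. Finally, $\zeta_\delta*P=P$ because $\zeta$ is even.
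\end{proof}

\begin{lemma}[Semiconvex functions on the grid]\label{lem:semi}
Under the assumptions of Lemma~\ref{lem:sde},
\[
\|\zeta_\delta*u-u\|_{1,h}+\|\rho_\delta*u-u\|_{1,h}+\Big|\|u\|_{2,h}^2-\int u^2\Big|\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $F$ be periodic and $C_0$-semiconvex. The function $\bar F(y)=\langle F(\cdot+y),1\rangle_h$ is $C_0$-semiconvex, has period $h$ in each variable, and has mean $\int F$. At a maximum point $y_*$, semiconvexity gives $\bar F(y_*+z)\ge\bar F(y_*)-C_0|z|^2$. So the oscillation of $\bar F$ is at most $C_0dh^2$, and
\[
\Big|\langle F,1\rangle_h-\int F\Big|\le C_0dh^2 .
\]
The function $u^2$ is semiconvex because $u$ is semiconvex, nonnegative and bounded. This handles the third term.

The functions $u$ and $\zeta_\delta*u$ are semiconvex and have the same integral, so $|\langle\zeta_\delta*u-u,1\rangle_h|\le Ch^2$. Since $\zeta$ is even, we also have $\zeta_\delta*u-u\ge-C\delta^2$ everywhere. These two facts bound the first term. The same argument applies to $\rho$.
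\end{proof}

\end{document}
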